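\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\cO}{\mathcal{O}}
\newcommand{\V}[1]{\texttt{#1}}
\newtheorem*{main}{Main Theorem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newenvironment{code}[1]
{\hrule\smallskip\noindent #1\par\smallskip\hrule
 \begin{tabbing}\quad\=\qquad\=\qquad\=\qquad\=\qquad\=\kill}
{\end{tabbing}\hrule}

\title{Naming Anonymous Processors by Ranking Random Keys}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chlebus, De Marco and Talo showed how $n$ anonymous processors of a synchronous PRAM can give themselves the names $1,\dots,n$.
They used eight algorithms, according to whether $n$ is known, whether concurrent writes are Arbitrary or Common, and whether the shared memory has constant size.
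We obtain all eight results from one procedure, in which every processor draws one random key and the keys are ranked deterministically.
It yields Las Vegas algorithms for known~$n$, and Monte Carlo algorithms with error at most $n^{-a}$, for any fixed $a>0$, for unknown~$n$.
All use $\cO(n\log n)$ random bits in expectation, and their expected time is optimal for the memory they use.
We give elementary proofs of the matching lower bounds.
The original paper also claims that $\Omega(\log n)$ time is necessary regardless of memory.
We show that this claim fails for an Arbitrary PRAM with known~$n$.
\end{abstract}

\section{Introduction}

In a Parallel Random Access Machine (PRAM), $n$ processors work in lockstep and exchange information through shared read-write cells.
The processors are \emph{anonymous} when they start in the same state and run the same code.
The \emph{naming} problem asks them to take distinct names from the interval $[1,n]$, using private random bits to break symmetry.

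Chlebus, De Marco and Talo~\cite{CDT} studied eight versions of this problem, given by three choices.
The PRAM is either \emph{Common}, where simultaneous writers to a cell must agree on the value, or \emph{Arbitrary}, where they need not.
The number of cells is either constant or allowed to grow with~$n$.
Finally, $n$ is either \emph{known}, so that the code may mention it, or unknown.
For known $n$ one seeks a \emph{Las Vegas} algorithm, which terminates almost surely and never errs.
For unknown $n$ one seeks a \emph{Monte Carlo} algorithm, which terminates almost surely and errs with probability tending to zero as $n$ grows.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|c|c|}
\hline
PRAM model & Case & Memory & Time\\
\hline\hline
Arbitrary & bounded & $\cO(1)$ & $\cO(n)$\\ \hline
Arbitrary & unbounded & $\cO(n/\log n)$ & $\cO(\log n)$\\ \hline
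Common & bounded & $\cO(1)$ & $\cO(n\log n)$\\ \hline
Common & unbounded & $\cO(n)$ & $\cO(\log n)$\\ \hline
\end{tabular}
\caption{\label{tab:main}Performance bounds, for both known and unknown $n$.}
\end{table}

\paragraph{A summary of the results.}

We give a short proof of the main result of~\cite{CDT}, in the following form.
Constants in the upper bounds may depend on~$a$.

\begin{main}
Parts (a) and (b) hold for each row of Table~\ref{tab:main} and all $n\ge2$, with cells of $\cO(\log n)$ bits.
\begin{enumerate}
\item[(a)] For known $n$, there is a Las Vegas algorithm that always meets the memory bound.
It meets the time bound and uses $\cO(n\log n)$ random bits, both in expectation and with probability at least $1-n^{-a}$ for every fixed $a>0$.
\item[(b)] For unknown $n$ and every fixed $a>0$, there is a Monte Carlo algorithm that always terminates, always uses $\cO(n\log n)$ random bits, and always assigns names that fill an interval $[1,d]$.
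With probability at least $1-n^{-a}$, it is correct and meets the time and memory bounds.
These bounds also hold in expectation, and in the bounded case they always hold.
\item[(c)] An algorithm that uses $C$ cells and terminates correctly with probability at least $1/2$ needs expected time $\Omega(n/C)$ on an Arbitrary PRAM and $\Omega(n\log n/C)$ on a Common PRAM.
Every correct execution uses $\Omega(n\log n)$ random bits.
For unknown $n$, no Las Vegas algorithm exists, and a Monte Carlo algorithm that uses $\cO(n\log n)$ random bits in expectation errs with probability at least $n^{-\cO(1)}$.
\end{enumerate}
\end{main}

Parts (a) and (b) give the performance guarantees of Theorems~4--11 of~\cite{CDT}.
In the unbounded case, part~(b) gives more.
There, \cite{CDT} offers a choice between $\cO(\log^2n)$ time with $\cO(n\log^2n)$ random bits, and $\cO(\log n)$ time with roughly quadratic memory.

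The eight algorithms of~\cite{CDT} are analyzed in twenty lemmas.
The hardest concern the Common PRAM, where processors test for collisions by tossing coins and then choose again.
This leads to multistage ball processes, bounded-difference inequalities and couplings with random walks.
Our processors draw their keys first, and the rest of an attempt is deterministic.
What makes this possible is a pipeline of counters that ranks $m$ keys of $L$ bits on a Common PRAM in time $\cO(m+L)$ with $\cO(L)$ cells.
The probabilistic analysis then reduces to two union bounds for known~$n$, and to the two tails of the coupon collector's problem in addition for unknown~$n$.

Part (c) corresponds to Theorems~1--2 and Propositions~1--3 of~\cite{CDT}.
The time bounds are argued there by treating the entropy $\lg n!$ of the assignment of names as information that must cross the shared memory.
This step needs justification, since a processor knows its own coins and has to learn only its own name.
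We use direct counting instead.

One claim of~\cite{CDT} is left out of the Main Theorem, because it is false as stated.
Theorem~3 there asserts an $\Omega(\log n)$ time bound for any amount of memory.
Section~\ref{sec:fast} gives a counterexample for an Arbitrary PRAM with known~$n$.
For the amounts of memory in Table~\ref{tab:main}, the $\Omega(\log n)$ bound is true and follows from part~(c).

\paragraph{Previous and related work.}

The closest work is~\cite{CDT}, whose Monte Carlo part appeared as~\cite{CDT-MC}.
We keep several of its ideas: the write-and-read-back loop for the Arbitrary PRAM, the use of about $n/\ln n$ bins, summation on a tree with cells erased before they are read, and restarting when fewer than $n$ names were assigned.
Proposition~\ref{pro:clone} is also its argument, in the tradition of Angluin~\cite{Angluin} and Kutten et al.~\cite{KOP}.
We prove everything that we use from these sources.
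For naming in asynchronous shared memory, see Lipton and Park~\cite{LP}, E\u{g}ecio\u{g}lu and Singh~\cite{ES}, and~\cite{KOP}.

Chlebus et al.~\cite{CDT-beeps} named the stations of a beeping channel with the help of a bitwise search among random strings.
Andriambolamalala and Ravelomanana~\cite{AR} let such stations draw random identifiers, form groups of size $\Theta(\log n)$, and rank each group deterministically.
One Common cell simulates a beeping channel, so their method already gives a simple route to the third row of Table~\ref{tab:main}.
It spends $\Theta(\log^2n)$ rounds on a group, which is too slow for the fourth row.
Our pipeline is in the spirit of bit-serial sorting on systolic arrays; see Leighton~\cite{Leighton}.

Our estimate of $n$ is essentially the fill-up level of a random trie, a classical parameter studied by Pittel~\cite{Pittel} among others.
We bound its upper tail by the standard Poisson estimate, as in Mitzenmacher and Upfal~\cite{MU}.
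Zhang et al.~\cite{ZCY} bounded the error of symmetry breaking over noisy channels by means of conditionally independent names and H\"older's inequality.
Our lower bounds use related ingredients.

\section{Technical Preliminaries}
\label{sec:prelim}

In one round, a processor reads one shared cell, writes one shared cell, or pauses.
Private computation and independent fair coin tosses take no time.
Cells hold nonnegative integers, initially~$0$.
A read returns the value held at the end of the previous round, and a write returns nothing.
The \emph{memory} of an execution is the highest address it uses; a constant number of arrays can be stored by interleaving them.
An execution is \emph{correct} when all $n$ processors halt and their names fill $[1,n]$.

\paragraph{PRAM variants.}

On a Common PRAM it is illegal to write different values to one cell in one round, and an algorithm must avoid this for all outcomes of its coin tosses.
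On an Arbitrary PRAM one of the attempted values is stored, and an algorithm's guarantees must hold however it is selected.
In all lower bounds we may therefore assume that \emph{the largest attempted value is stored}.

\paragraph{Three constant-time operations.}

The following operations are legal in both variants.
\begin{itemize}
\item A \emph{poll} tells everyone whether some processor satisfies a given condition.
All write $0$ to a cell, those satisfying the condition write~$1$, and all read the cell.
\item $\textsc{Increment}(X)$ reads the cell $X$, adds one, writes the result to $X$, and returns it.
Processors that do this simultaneously get the same result, and $X$ grows by exactly one.
\item $\textsc{Look}(u,y,w)$ writes $0$ to $\V{Box}[w]$, then writes $y$ to $\V{Box}[u]$, and then returns $\V{Box}[w]$.
All processors call it together, and those with equal $u$ must have equal~$y$.
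A caller obtains the value $y$ of the processors whose first argument is its~$w$, or $0$ if there are none.
\end{itemize}

\paragraph{Pseudocode conventions and notations.}

The arrays \V{Box}, \V{Pad} and \V{Counter} are shared, and all other variables are private.
A processor that skips a conditional instruction pauses for its duration.
Loop conditions that refer to all processors are evaluated by polls.
We write $\lg$ for the binary logarithm and $\ln$ for the natural one.

\paragraph{Properties of naming algorithms.}

Two processors that generate the same random bits are in the same state after every round, by induction on rounds.
This has two consequences.

\begin{proposition}
\label{pro:bits}
Every correct execution uses $\Omega(n\log n)$ random bits.
\end{proposition}

\begin{proof}
The $n$ processors generate distinct strings, and fewer than $2\sqrt n$ strings have length at most $\frac12\lg n$.
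So the total length is at least $\frac12(n-2\sqrt n)\lg n$.
\end{proof}

\begin{proposition}
\label{pro:clone}
Suppose that an algorithm for unknown $n$, run on $n$ processors, terminates with probability $p$ having used at most $\ell n$ random bits.
Then on $n+1$ processors it assigns duplicate names with probability at least $p\,2^{-\ell}$.
\end{proposition}

\begin{proof}
Fix random bits for the first $n$ processors that lead to such an execution.
One of these processors uses at most $\ell$ bits.
With probability at least $2^{-\ell}$, the extra processor generates the same bits.
It then repeats that processor's actions, changes nothing in memory, and takes the same name.
\end{proof}

If the algorithm terminates almost surely, then $p>0$ for some~$\ell$, so it is not Las Vegas.
If it uses $\cO(n\log n)$ bits with probability at least $1/2$, then it errs with probability at least $n^{-\cO(1)}$.
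By Markov's inequality, this applies when it uses $\cO(n\log n)$ bits in expectation.

\section{Lower Bounds on Running Time}
\label{sec:lower}

Fix an algorithm for $n$ processors.
Its code may mention~$n$, and the size of a cell is unrestricted.
We will also run this code on other numbers of processors.
Such runs are well defined: the largest value wins every conflict, and a processor pauses if the code prescribes no action.

A \emph{tape} is the infinite sequence of random bits available to a processor, so a list of tapes determines an execution.
A \emph{slot} is a pair of a round and a cell.
The \emph{history} of the first $t$ rounds records which slots of these rounds were written, and the value stored in each.

A history $h$ of $t$ rounds fixes the result of every read, so any tape can be simulated against~$h$.
The simulation determines the tape's actions in these rounds, its name if it halts by then, and the write it attempts in round $t+1$, if any.
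A tape \emph{fits} $h$ if each write it attempts in the first $t$ rounds goes to a slot where $h$ records a value at least as large.
It \emph{witnesses} a written slot if it attempts exactly the recorded value there.

\begin{lemma}
\label{lem:history}
A list of tapes produces a history $h$ if and only if all its tapes fit $h$ and each written slot of $h$ has a witness in the list.
\end{lemma}

\begin{proof}
The conditions are clearly necessary.
For sufficiency, suppose that the execution agrees with $h$ before some round.
In this round the processors act as in their simulations.
So nobody writes to a slot unwritten in~$h$, and the largest value attempted in any other slot is the recorded one.
\end{proof}

In particular, adding a tape that fits the history does not change the history.
We call a processor \emph{spare after $t$ rounds} if deleting it does not change the history of these rounds.
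By Lemma~\ref{lem:history}, this means that it is not the only witness of any of their slots.
Such a processor is also spare after any smaller number of rounds.

Fix integers $C\ge1$ and $T\ge0$, and put $s=CT$.
An execution on $n$ processors is \emph{successful} if it terminates correctly within $T$ rounds and writes only to the first $C$ cells.
It then has at most $s$ written slots.

\begin{theorem}
\label{thm:lower-arbitrary}
On an Arbitrary PRAM with $n\ge4$ and $s\le n/27$, an execution is successful with probability at most $1/3$.
\end{theorem}

\begin{proof}
Let $D$ be the event that deleting the last three tapes does not change the history of $T$ rounds.
In a successful execution, select one witness for each written slot.
At most a fraction $3s/n$ of all triples of processors contain a selected witness, and any other triple can be deleted without changing the history.
By symmetry, success without $D$ has probability at most $3s/n\le1/9$.

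Now fix the first $n-3$ tapes, and let $h$ be the history they produce on their own.
If success and $D$ both occur, then all names are obtained by simulation against~$h$.
So the fixed tapes determine three missing names, which the last three tapes must take.
Let $q_1,q_2,q_3$ be the probabilities that a random tape takes these names against~$h$.
They sum to at most~$1$, so success with $D$ has probability at most $6q_1q_2q_3\le2/9$.
\end{proof}

For the Common PRAM we add a processor instead.
A fast algorithm has few histories, so an extra tape has a good chance to fit.
On the other hand, among $n+1$ processors, at most two can be the extra one next to a correctly named group of~$n$.

\begin{theorem}
\label{thm:lower-common}
On a Common PRAM with sufficiently large $n$ and $s\le\frac14n\lg n$, an execution is successful with probability at most $1/3$.
\end{theorem}

\begin{proof}
A list of $n$ tapes \emph{stops} at the least $t\in[0,T]$, if there is one, such that after $t$ rounds only the first $C$ cells have been written and
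\begin{center}
(A) the execution has terminated correctly, \quad or \quad (B) at most one processor is spare.
\end{center}
Successful lists stop, so it suffices to bound the probability $p$ of stopping.
Let $H$ be the set of histories that lists have produced at the moment they stop.

\emph{There are few histories.}
We claim that a history in $H$ is determined by its length and its set of written slots.
Otherwise, take lists $\sigma$ and $\tau$ whose stopping histories agree in these respects but first differ in round~$t$.
Then some tapes $\sigma_i$ and $\tau_j$ write different values to the same cell in round~$t$.
As $\sigma$ did not stop at $t-1$, it has a spare processor other than $i$ after $t-1$ rounds.
Replace that processor's tape by~$\tau_j$.
By Lemma~\ref{lem:history}, the new list of $n$ tapes has the same history of $t-1$ rounds.
It then performs an illegal write, a contradiction.
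Hence $|H|\le\sum_{t=0}^T2^{Ct}\le2^{s+1}$.

\emph{An extra tape often fits.}
Take $n+1$ random tapes.
Let $E_i$ be the event that the list without tape $i$ stops, say at~$t_i$, and tape $i$ fits its stopping history.
For $h\in H$, let $p_h$ be the probability that $n$ random tapes stop with history~$h$, and let $\mu_h$ be the probability that one random tape fits~$h$.
Lemma~\ref{lem:history} gives $p_h\le\mu_h^n$.
By convexity,
\begin{equation}
\label{eq:fit}
\Pr(E_i)=\sum_{h\in H}p_h\mu_h\ \ge\ \sum_{h\in H}p_h^{1+1/n}\ \ge\ p^{1+1/n}\,2^{-(s+1)/n}\ \ge\ \frac{p^2}{2n^{1/4}}\ .
\end{equation}

\emph{Few events $E_i$ occur together.}
Fix the $n+1$ tapes and call their execution the joint one.
If $E_i$ occurs, then $i$ is spare in the joint execution after $t_i$ rounds, and until then the other processors act as they do without~$i$.
We say that such an index $i$ has type A or B, according to the reason for stopping.

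If two indices have type A, then all $n+1$ processors take names in $[1,n]$ in the joint execution, so some two share a name.
Every index of type A must be one of these two.
Thus at most two indices have type~A.

Let $q$ indices have type B, and list them in the order of nondecreasing~$t_i$.
Consider $i$ and a later index~$j$.
Then $j$ is spare in the joint execution after $t_i$ rounds.
For each~$i$, all such $j$ but at most one cease to be spare when $i$ is deleted, by~(B).
For each of those~$j$, one of the $s$ slots has exactly the witnesses $i$ and $j$ in the joint execution.
Different pairs need different slots, so $\binom q2-q\le s$, and $q\le3+\sqrt{2s}$.

We conclude that $\sum_i\Pr(E_i)\le5+\sqrt{2s}$.
Together with~\eqref{eq:fit}, this gives
\[
p^2\le\frac{2n^{1/4}\,\bigl(5+\sqrt{n\lg n}\,\bigr)}{n+1}\ ,
\]
which tends to zero.
\end{proof}

\begin{corollary}
\label{cor:lower}
Suppose that, with probability at least $1/2$, an algorithm terminates correctly and uses memory at most~$C$.
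Then its expected time is $\Omega(n/C)$ on an Arbitrary PRAM and $\Omega(n\log n/C)$ on a Common PRAM.
\end{corollary}

\begin{proof}
Take the largest $T$ allowed by the respective theorem.
With probability at least $\frac12-\frac13$, the execution lasts at least $T+1$ rounds.
\end{proof}

This corollary and Propositions~\ref{pro:bits} and~\ref{pro:clone} prove part~(c) of the Main Theorem.

\section{Ranking Keys for Arbitrary and Common}
\label{sec:rank}

Suppose that each processor holds a \V{key} of $L$ bits; the keys need not be distinct.
The first $k\le L$ bits of the key make the processor's \V{bin}, a number in $[0,2^k-1]$.
The \emph{load} $m\le n$ is the largest number of distinct keys in a bin.

A group of processors is \emph{ranked} when each member's variable \V{total} equals the number of distinct keys in the group, and the variables \V{rank} define a bijection from these keys onto $[1,\V{total}]$.
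We first rank all the bins in parallel, and then merge them.

\paragraph{Bins on an Arbitrary PRAM.}

Procedure \textsc{Arbitrary-Rank} is given in Figure~\ref{fig:arbitrary}.
Each iteration gives the next rank to exactly one new key in every unfinished bin.
So the procedure ranks every bin in time $\cO(m)$ with $\cO(2^k)$ cells.

\begin{figure}[ht]
\begin{code}{\textbf{Procedure} \textsc{Arbitrary-Rank}}
\> $\V{Counter}[\V{bin}]\gets0$; \ $\V{rank}\gets0$\\
\> \textbf{repeat}\\
\>\> \textbf{if} $\V{rank}=0$ \textbf{then}\\
\>\>\> $\V{Pad}[\V{bin}]\gets\V{key}$\\
\>\>\> \textbf{if} $\V{Pad}[\V{bin}]=\V{key}$ \textbf{then} $\V{rank}\gets\textsc{Increment}(\V{Counter}[\V{bin}])$\\
\> \textbf{until} every processor has $\V{rank}>0$\\
\> $\V{total}\gets\V{Counter}[\V{bin}]$
\end{code}
\caption{\label{fig:arbitrary}Ranking the bins on an Arbitrary PRAM, as in~\cite{CDT}.}
\end{figure}

\paragraph{Bins on a Common PRAM.}

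Here we rank longer and longer prefixes of the keys.
A processor that knows the rank of its prefix uses this rank and its next bit to decide \emph{when} to increment a counter.
The counter then returns the rank of the extended prefix.
If consecutive bits have separate counters, then a processor can move on to the next counter without waiting for the processors behind it.

Procedure \textsc{Common-Rank} in Figure~\ref{fig:common} has $P$ counters per bin, where $P$ divides~$L$, and handles $P$ bits in one pass.
It writes only by zeroing, incrementing and polling, so it is legal.

\begin{figure}[ht]
\begin{code}{\textbf{Procedure} \textsc{Common-Rank}}
\> $\V{rank}\gets1$\\
\> \textbf{for} each of the $L/P$ blocks $x_1\dots x_P$ of \V{key}, from left to right, \textbf{do}\\
\>\> set $\V{Counter}[\V{bin},1],\dots,\V{Counter}[\V{bin},P]$ to $0$\\
\>\> $j\gets1$; \ $\V{step}\gets0$\\
\>\> \textbf{repeat}\\
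\>\>\> $\V{step}\gets\V{step}+1$\\
\>\>\> \textbf{if} $j\le P$ and $\V{step}=2(\V{rank}+j)+x_j$ \textbf{then}\\
\>\>\>\> $\V{rank}\gets\textsc{Increment}(\V{Counter}[\V{bin},j])$; \ $j\gets j+1$\\
\>\> \textbf{until} every processor has $j>P$\\
\> $\V{total}\gets\V{Counter}[\V{bin},P]$
\end{code}
\caption{\label{fig:common}Ranking the bins on a Common PRAM.}
\end{figure}

\begin{lemma}
\label{lem:pipeline}
\textsc{Common-Rank} ranks every bin in time $\cO(\frac LP(m+P))$ with $\cO(2^kP)$ cells.
\end{lemma}

\begin{proof}
For a processor, let $r_\ell$ be the position of its $\ell$-bit prefix in the lexicographic list of the distinct $\ell$-bit prefixes in its bin.
Every smaller prefix extends to a smaller prefix, so
\[
1=r_0\le r_1\le\dots\le r_L\le m\ .
\]
Let the $\ell$th bit of the key be the bit $x_j$ of its block.
We show by induction on $\ell$ that every processor handles this bit in step $2(r_{\ell-1}+j)+x_j$ of the pass, and obtains the rank~$r_\ell$.

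The processor does not miss this step.
This is clear for $j=1$.
For $j>1$, it handled the previous bit in step $2(r_{\ell-2}+j-1)+x_{j-1}$, which is earlier because $r_{\ell-2}\le r_{\ell-1}$.

The $j$th counter of the bin starts the pass at $0$ and is used only for the $\ell$th bit.
Processors reach it in the lexicographic order of their pairs $(r_{\ell-1},x_j)$, and simultaneously exactly when these pairs are equal.
This is the order of their $\ell$-bit prefixes.
So the counter grows once for each distinct prefix and returns~$r_\ell$, which completes the induction.

Each pass ends by step $2(m+P)+1$.
After the last pass, the last counter holds the number of distinct keys in the bin.
\end{proof}

\paragraph{One attempt at naming.}

Procedure \textsc{Attempt} in Figure~\ref{fig:attempt} draws the keys, ranks the bins, and merges them along a binary tree.
Its argument is an integer $K\ge1$, and $\beta$ is a positive integer constant.

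\begin{figure}[ht]
\begin{code}{\textbf{Procedure} \textsc{Attempt}$(K)$}
\> $L\gets\beta K$\\
\> $(k,P)\gets(0,1)$ in the bounded case, and $(k,P)\gets(K,L)$ in the unbounded case\\
\> $\V{key}\gets L$ new random bits; \ $u\gets\V{bin}\gets$ the first $k$ bits of \V{key}\\
\> call \textsc{Arbitrary-Rank} or \textsc{Common-Rank}, according to the model\\
\> \textbf{for} $i\gets1$ \textbf{to} $k$ \textbf{do}\\
\>\> $y\gets\textsc{Look}(u,\V{total},u\oplus1)$\\
\>\> \textbf{if} $u$ is odd \textbf{then} $\V{rank}\gets\V{rank}+y$\\
\>\> $\V{total}\gets\V{total}+y$; \ $u\gets\lfloor u/2\rfloor$
\end{code}
\caption{\label{fig:attempt}One attempt. The number $u\oplus1$ is $u$ with its last bit flipped.}
\end{figure}

\begin{lemma}
\label{lem:attempt}
For all keys and all initial contents of memory, \textsc{Attempt}$(K)$ ranks the group of all processors.
It uses $\beta Kn$ random bits and cells of $\cO(K+\log n)$ bits, and has the following costs.
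\begin{center}
\upshape
\begin{tabular}{l|cc|cc}
 & \multicolumn{2}{c|}{bounded} & \multicolumn{2}{c}{unbounded}\\
 & time & memory & time & memory\\ \hline
Arbitrary & $\cO(n)$ & $\cO(1)$ & $\cO(m+K)$ & $\cO(2^K)$\\
Common & $\cO(nK)$ & $\cO(1)$ & $\cO(m+K)$ & $\cO(K2^K)$
\end{tabular}
\end{center}
\end{lemma}

\begin{proof}
When the for-loop starts, each group of processors with equal $u$ is ranked.
An iteration preserves this: it unites two groups with disjoint sets of keys, and shifts the ranks in the odd group by the total of the even group.
At the end, everybody has $u=0$.
The loop takes time $\cO(k)$ and uses $2^k$ cells.
It remains to substitute $k$ and $P$ into the costs of ranking the bins.
\end{proof}

\section{Las Vegas for Arbitrary and Common}
\label{sec:LV}

For known $n$, algorithm \textsc{Naming-LV} sets $\beta=12$ and $K=\lfloor\lg(n/\ln n)\rfloor$, and executes
\begin{center}
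\textbf{repeat} \textsc{Attempt}$(K)$ \textbf{until} $\V{total}=n$; \quad $\V{name}\gets\V{rank}$.
\end{center}

\paragraph{Balls into bins.}

For a constant $\gamma\ge2$, we call an integer $K\ge1$ \emph{$\gamma$-accurate} if
\[
\frac{n}{\gamma\ln n}\le2^K\le\frac{\gamma n}{\ln n}\qquad\text{and}\qquad 2^K\le2n\ .
\]
The value used by \textsc{Naming-LV} is $2$-accurate for all $n\ge2$.
By Lemma~\ref{lem:attempt}, an attempt with a $\gamma$-accurate $K$ meets all the bounds of Table~\ref{tab:main}, provided that $m=\cO(\log n)$ in the unbounded case.

\begin{lemma}
\label{lem:keys}
Let $n\ge2$ and $b\ge1$, and let $K$ be $\gamma$-accurate.
\begin{enumerate}
\item[(i)] If $\beta\ge2(b+2)(1+\lg\gamma)$, then some two keys are equal with probability at most $n^{-b}$.
\item[(ii)] In the unbounded case, the load reaches $M=\lceil2e\gamma\ln n+(b+2)\lg n\rceil$ with probability at most $n^{-b}$.
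\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sqrt n\le n/\ln n\le\gamma2^K$, so $\lg n\le2(1+\lg\gamma)K$.
In (i) this gives $L\ge(b+2)\lg n$, and some two keys are equal with probability at most $n^22^{-L}\le n^{-b}$.
In (ii), some $M$ processors share a bin with probability at most
\begin{equation}
\label{eq:load}
2^k\binom nM2^{-kM}\le2n\Bigl(\frac{en}{2^kM}\Bigr)^M .
\end{equation}
As $k=K$, this is at most $2n\,2^{-M}\le n^{-b}$.
\end{proof}

\begin{theorem}
\label{thm:LV}
For known $n\ge2$, \textsc{Naming-LV} has the properties in part~(a) of the Main Theorem.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:attempt}, an attempt ends with $\V{total}=n$ exactly when the keys are distinct, and then the ranks are correct names.
All attempts reuse the same cells, so the memory bound always holds.

Apply Lemma~\ref{lem:keys} with $\gamma=2$ and $b=1$.
Attempts fail independently, each with probability at most $1/n$.
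So the algorithm terminates almost surely, after at most two attempts in expectation.
In the unbounded case the expected load of an attempt is at most $M+1=\cO(\log n)$.
Each attempt uses new bits, so the bounds on the expected time and number of random bits follow.

For the bounds with high probability, we may assume that $a$ is a positive integer.
The first $a+1$ attempts all fail with probability at most $n^{-a-1}$.
In the unbounded case, use Lemma~\ref{lem:keys}(ii) with $b=2a+1$.
All these attempts have load $\cO(\log n)$, except with probability $(a+1)n^{-2a-1}\le n^{-a-1}$.
The two exceptional probabilities sum to at most $n^{-a}$.
\end{proof}

By Corollary~\ref{cor:lower}, the expected time of \textsc{Naming-LV} is optimal for its memory, and its memory is optimal for its time.
By Proposition~\ref{pro:bits}, the expected number of random bits is optimal as well.

\section{Monte Carlo for Arbitrary and Common}
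\label{sec:MC}

For unknown $n$, it remains to find an accurate~$K$.
Now $n$ balls cease to occupy all the bins when there are about $n/\ln n$ bins, which is just the number we need.
Algorithm \textsc{Naming-MC} in Figure~\ref{fig:MC} therefore doubles the number of bins until one is empty, and then makes a single attempt.

\begin{figure}[ht]
\begin{code}{\textbf{Algorithm} \textsc{Naming-MC}}
\> $K\gets0$; \ $u\gets0$\\
\> \textbf{repeat}\\
\>\> $K\gets K+1$; \ $u\gets2u+\text{a random bit}$\\
\> \textbf{until} some number in $[0,2^K-1]$ is not the value of $u$ at any processor\\
\> \textsc{Attempt}$(K)$; \ $\V{name}\gets\V{rank}$
\end{code}
\caption{\label{fig:MC}Naming for unknown $n$. The constant $\beta$ in \textsc{Attempt} depends only on $a$.}
\end{figure}

In the bounded case, the until-condition is tested by $2^K$ polls.
In the unbounded case, one poll asks whether $\textsc{Look}(u,1,(u+1)\bmod2^K)$ has returned $0$ to any processor.
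This works because, if some bin is empty, then some occupied bin is cyclically followed by an empty one.

The loop cannot continue when $2^K>n$, so it always ends with $2^K\le2n$.
It thus takes $\cO(n)$ time and $\cO(1)$ cells in the bounded case, and $\cO(\log n)$ time and $\cO(2^K)$ cells in the unbounded case.

\paragraph{Balls into bins.}

Imagine that the processors keep appending bits to $u$ forever.
After $i$ bits, they have thrown $n$ balls independently and uniformly into $2^i$ bins.
We call level $i$ \emph{full} if none of these bins is empty.
All levels before a full one are full, and the final $K$ is the first level that is not full.

\begin{lemma}
\label{lem:estimate}
For every $b\ge1$ there is $\gamma$ such that, for all $n\ge2$, the final $K$ is $\gamma$-accurate with probability at least $1-2n^{-b}$.
\end{lemma}

\begin{proof}
Let $i$ be the largest positive integer with $2^i\le n/((b+1)\ln n)$.
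Level $i$ fails to be full with probability at most $2^ie^{-n/2^i}\le n^{-b}$.
If it is full, or if there is no such~$i$, then $2^K>n/((b+1)\ln n)$.

Next, consider the level whose number of bins $B$ satisfies $2n/\ln n\le B<4n/\ln n$.
The number of surjections from $n$ balls onto $B$ bins is $n!$ times the coefficient of $z^n$ in $(e^z-1)^B$.
This series has nonnegative coefficients, so the number is at most $n!\,(e^z-1)^Bz^{-n}$ for every $z>0$.
Put $z=n/B$ and divide by~$B^n$.
The level is full with probability at most
\[
\frac{n!\,e^n}{n^n}\bigl(1-e^{-n/B}\bigr)^B
\le e\sqrt n\,\exp\bigl(-Be^{-n/B}\bigr)
\le e\sqrt n\,\exp\Bigl(-\frac{2\sqrt n}{\ln n}\Bigr)\ ,
\]
where we used $n!\le e\sqrt n\,(n/e)^n$.
This is at most $n^{-b}$ for all $n\ge n_0$, where $n_0$ depends only on~$b$.
If the level is not full, then $2^K\le B<4n/\ln n$.
For $n<n_0$, we use $2^K\le2n$ instead.
So $\gamma=\max\{b+1,\,4,\,2\ln n_0\}$ suffices.
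\end{proof}

\begin{theorem}
\label{thm:MC}
For every $a>0$ there is $\beta$ such that, for all $n\ge2$, \textsc{Naming-MC} has the properties in part~(b) of the Main Theorem.
\end{theorem}

\begin{proof}
We always have $K\le1+\lg n$.
By Lemma~\ref{lem:attempt}, the algorithm always terminates, uses $(\beta+1)Kn=\cO(n\log n)$ random bits, and assigns the names $[1,d]$, where $d$ is the number of distinct keys.
In the bounded case it also always meets the time and memory bounds.

We may assume that $a\ge1$.
Put $b=a+2$, take $\gamma$ from Lemma~\ref{lem:estimate}, and then take $\beta$ from Lemma~\ref{lem:keys}(i).
The keys are made of new bits, so Lemma~\ref{lem:keys} applies conditionally on~$K$.
Except with probability $4n^{-b}\le n^{-a}$, the value $K$ is $\gamma$-accurate, the keys are distinct, and in the unbounded case the load is $\cO(\log n)$.
Then the names are correct and the bounds of Table~\ref{tab:main} hold.

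In the unbounded case, the remaining executions take $\cO(n)$ time and $\cO(n\log n)$ cells.
Their probability is at most $1/n$, so the bounds hold in expectation too.
\end{proof}

This completes the proof of the Main Theorem.
By Corollary~\ref{cor:lower} and Proposition~\ref{pro:bits}, \textsc{Naming-MC} has the optimal expected time for its memory and uses the optimal number of random bits.
By Proposition~\ref{pro:clone}, with this many bits the error cannot be smaller than polynomial in $1/n$.

\section{Las Vegas for Arbitrary in Sublogarithmic Time}
\label{sec:fast}

This section explains why the Main Theorem has no time bound independent of memory.
The proof of Theorem~3 in~\cite{CDT} follows the information carried by values that are written and then read.
However, a processor also learns from writes that do not happen, as in a poll.

The counterexample uses one outside result, which the Main Theorem does not need.
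Cole and Vishkin~\cite{CV} showed that an Arbitrary PRAM with $N$ \emph{named} processors can deterministically compute all prefix sums of $N$ integers of $\cO(\log N)$ bits in time $\cO(\log N/\log\log N)$.

\begin{proposition}
\label{pro:fast}
For known $n$, an Arbitrary PRAM with unbounded memory has a Las Vegas naming algorithm with expected time $\cO(\log n/\log\log n)$.
\end{proposition}

\begin{proof}
We may assume that $n$ is large.
Let $k=\lceil\lg n\rceil$, draw keys of $3k$ bits, and run \textsc{Arbitrary-Rank}.
The keys are distinct with probability at least $1-1/n$.
By~\eqref{eq:load}, the load reaches $M$ with probability at most $2n(e/M)^M$, which is below $1/n$ for some $M=\cO(\log n/\log\log n)$.
So the expected time so far is $\cO(\log n/\log\log n)$.

Perform only the first $\lceil2\lg k\rceil$ iterations of the for-loop in Figure~\ref{fig:attempt}.
Now $u$ ranges over $N=\Theta(n/\log^2n)$ values.
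Each value is held by some processor, except with probability at most $Ne^{-n/N}=o(1)$.
Test this in constant time, as in Section~\ref{sec:MC}.
If the test is passed, then the processors holding $u$ act in unison as processor $u+1$ of a named PRAM, with \V{total} as its input.
After computing the prefix sums, each processor adds to its rank the totals of all groups with smaller~$u$.
If the sum of all totals is~$n$, then the ranks are correct names and the algorithm halts.

If either check fails, then the processors erase the cells they wrote and start again.
A trial takes $\cO(\log n/\log\log n)$ expected time and succeeds with probability $1-o(1)$.
\end{proof}

\section{Conclusion}

All eight naming problems of~\cite{CDT} reduce to ranking random keys.
The rule for concurrent writes determines how a bin is ranked, and the amount of memory determines the numbers of bins and counters.
Known $n$ lets the processors verify the outcome, while for unknown $n$ the first empty bin supplies the parameters.

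The resulting running times are optimal for the amounts of memory in Table~\ref{tab:main}.
We have not determined the best time with more memory than that.
In particular, we leave open whether a Common PRAM with superlinear memory can assign names in time $o(\log n)$.

\end{document}
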